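# An Elementary Proof of Structure Recovery for Bayesian Networks with Low Rank Conditional Probability Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of the main theorem of Barik and Honorio (2019), which recovers the directed structure of a low rank Bayesian network from conditional probability queries. The original proof relies on the restricted isometry property of randomly sampled orthonormal systems. Ours uses a fourth moment bound, a union bound over finitely many integer vectors, and a one-line averaging identity. It needs no nets, chaining or empirical process theory. All constants are explicit, and the factor $\log^4 n$ in the number of queries becomes $\log n$.

## 1 Introduction

**Motivation.** Barik and Honorio (2019) learn a binary Bayesian network by repeatedly finding and removing its childless nodes. To test a node, they query its conditional probability at random assignments and estimate the Fourier coefficients of degree at most two by $\ell_1$ minimization. Their main result (Theorem 3 of arXiv:1905.12552) guarantees that this works. Almost all of its difficulty lies in a compressed sensing theorem that they cite. Our aim is a proof with nothing of that kind left outside.

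**Related work.** Let $d$ be the number of candidate coefficients and $s$ the number of nonzero ones. Existing tools give two routes to the result.

The first goes through the restricted isometry property. Barik and Honorio invoke Stobbe and Krause (2012), who rely on the chaining argument in Rauhut (2010). Haviv and Regev (2016) and Burstein, Iosevich and Krause (2026) obtain sharper isometry bounds by approximating vectors at many scales.

The second route bounds the measurement matrix only from below. It applies here through the inequality of Bonami (1970). The works closest to ours are Oliveira (2013) and Lecué and Mendelson (2017). Both first prove a lower bound that is uniform over all sparse vectors, by PAC-Bayesian smoothing and by VC theory respectively. Both then extend it to vectors of small $\ell_1$ norm by Maurey's empirical method (Pisier, 1981). Van de Geer and Muro (2014) treat such vectors directly, using truncation and empirical process bounds.

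For low degree functions on the cube, Weinberger (2026) combines moment bounds with empirical process bounds on a known subspace. Amrollahi et al. (2019) recover sparse functions of bounded degree from $\mathcal O(s\log n)$ queries with a different algorithm.

**Contribution.** We show that the hard step of the second route, the uniform bound over sparse vectors, can be omitted. Maurey's argument only evaluates the quadratic form at sums of $L$ signed coordinate vectors. There are at most $(2d)^L$ such sums, so a tail bound for a single vector suffices.

The ingredients are known:

- Lemma 2 combines the usual inductive proof of Bonami's inequality (O'Donnell, 2014, Chapter 9) with the standard lower tail bound for nonnegative variables.
- The computation in Lemma 3 is that of Oliveira (2013, Lemma 5.1) and Lecué and Mendelson (2017, Lemma 2.7), stated under the weaker hypothesis that it actually uses.
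- Counting Maurey's sums is classical in entropy estimates (Carl, 1985).
- The use of $\ell_1$ minimality follows Candès, Romberg and Tao (2006).

Our contribution is the shortcut, which we have not found in earlier work. The improved query bound could also be obtained from the second route, as Table 1 shows.

*Table 1: Routes to the recovery bound with failure probability $\delta$. All but the first also use Bonami's inequality.*

| Route | Order of queries per test | Tools for uniformity |
|---|---|---|
| This paper | $s\log d+\log\frac1\delta$ | Finite union bound, Maurey averaging |
| Lecué and Mendelson | $s\log\frac{ed}{s}+\log\frac1\delta$ | VC entropy bound, symmetrization, entropy integral, bounded differences, union bound, Maurey averaging |
| Oliveira | $s\log\frac{ed}{s}+\log\frac1\delta$ | PAC-Bayesian inequality, Gaussian smoothing, truncation, Bennett's inequality, union bound, Maurey averaging |
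| van de Geer and Muro | $s\log d+\log\frac1\delta$ | Truncation, Rademacher averages, concentration of suprema |
| Barik and Honorio (the first route) | $s\max(\log^4 d,\log\frac1\delta)$ | Symmetrization, covering numbers, chaining, concentration of suprema |

## 2 Preliminaries

Let $G$ be a directed acyclic graph on $V=\{1,\dots,n\}$, $n\ge2$, and let $\pi_G(i)$ be the set of parents of $i$. A binary Bayesian network on $G$ is a distribution on $\{0,1\}^V$ of the form $\mathcal P(x)=\prod_{i\in V}\mathcal P(x_i\mid x_{\pi_G(i)})$. The Markov blanket of $i$ consists of its parents, its children and the other parents of its children. We write $k$ for the largest size of a Markov blanket. Logarithms are natural.

Call $S\subseteq V$ *ancestral* if it contains the parents of all its members. For such a set, summing out the other variables in reverse topological order gives

$$\mathcal P(x_S)=\prod_{i\in S}\mathcal P(x_i\mid x_{\pi_G(i)}).\tag{1}$$

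A node of $S$ is *terminal in $S$* if it has no child in $S$.

**Definition 1 (Rank at most 2).** The conditional probability table of node $i$ has rank at most 2 if there are real functions $Q_i$ and $Q_{ij}$ with

$$\mathcal P(x_i\mid x_{\pi_G(i)})=Q_i(x_i)+\sum_{j\in\pi_G(i)}Q_{ij}(x_i,x_j).$$

For subsets $A,B$ of a finite set $U$, let $\psi_B(A)=(-1)^{|A\cap B|}$. When $A$ is uniformly random, the $\psi_B$ form an orthonormal basis of the real functions on $2^U$. Thus every such function satisfies $f=\sum_B\hat f(B)\psi_B$, where $\hat f(B)=\mathbb E[f\psi_B]$.

## 3 Method and Theoretical Analysis

The assumptions and algorithms in this section are due to Barik and Honorio.

**Assumption 1 (Black-box).** For every $i$, every $A\subseteq V\setminus\{i\}$ and every $x_A$, one can request independent samples from $\mathcal P(X_i\mid X_A=x_A)$. In particular, these conditioning events have positive probability.

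**Assumption 2 (Faithfulness).** Every conditional independence of $\mathcal P$ is implied by $G$. In particular, adjacent nodes are dependent given any set of other nodes.

**Assumption 3 (Low rank).** Every conditional probability table has rank at most 2.

### 3.1 Problem Description

Fix an ancestral set $S$ with $|S|\ge2$ and a node $i\in S$, and put $U=S\setminus\{i\}$. For $A\subseteq U$, let $x^A\in\{0,1\}^U$ be its indicator vector. Define

$$f_i(A)=\mathcal P(X_i=0\mid X_U=x^A),\qquad \rho_i=\{B\subseteq U:|B|\le2\},\qquad \hat{\mathbf g}_i=\big(\hat f_i(B)\big)_{B\in\rho_i}.$$

We suppress the dependence on $S$. The vector $\hat{\mathbf g}_i$ has $d=|S|+\binom{|S|-1}{2}$ entries, of which $s$ are nonzero. Since $f_i$ is nonnegative and not identically zero, $\hat f_i(\emptyset)>0$, so $s\ge1$.

**Problem 1.** From approximate values of $f_i$ at a few random sets, estimate $\hat{\mathbf g}_i$, decide whether $i$ is terminal in $S$, and if so find its parents.

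### 3.2 Theoretical Result

**Analyzing Terminal Nodes.** The parents of a terminal node can be read from its Fourier coefficients.

**Lemma 1.** *Under Assumptions 1–3, let $i$ be terminal in $S$. Then $\hat f_i(B)=0$ whenever $|B|\ge2$, and $\hat f_i(\{j\})\ne0$ exactly when $j\in\pi_G(i)$.*

(All proofs are in Appendix A.)

**Analyzing Non-Terminal Nodes.** For any node $i$, the factors of (1) that do not contain $x_i$ cancel when we condition on $X_U$. Hence $f_i$ depends only on the Markov blanket of $i$, and $s\le1+k+\binom k2$. The following condition on $S$ separates the two kinds of nodes.

**Assumption 4 (Non-terminal nodes are not rank 2).** Every $i\in S$ that is not terminal in $S$ has $\hat f_i(B)\ne0$ for some $B$ with $|B|=2$.

### 3.3 Algorithm

Draw $A_1,\dots,A_m\subseteq U$ independently and uniformly. Let $\mathcal M$ be the $m\times d$ matrix with entries $\mathcal M_{jB}=\psi_B(A_j)$ for $B\in\rho_i$. Let $\mathbf y$ hold the values $f_i(A_j)$, or estimates of them, and let $\epsilon$ satisfy

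$$\|\mathcal M\hat{\mathbf g}_i-\mathbf y\|_2\le\epsilon.\tag{2}$$

Barik and Honorio bound the error in coordinate $j$ by $\epsilon_j$ and take $\epsilon=(\sum_j\epsilon_j^2)^{1/2}$, which gives (2). The estimator and threshold are

$$\boldsymbol\beta_i\in\arg\min\big\{\|v\|_1:\ \|\mathcal Mv-\mathbf y\|_2\le\epsilon\big\},\qquad \tau=\frac{4\epsilon}{\sqrt m}.\tag{3}$$

Both $m$ and $\epsilon$ may depend on $(S,i)$.

**Algorithm 1: getParents$(V)$**

1. Set $S\leftarrow V$.
2. While $|S|\ge3$, run getTerminalNodes$(S)$ and remove the returned nodes from $S$.
3. Set $\hat\pi(i)=\emptyset$ for each remaining $i\in S$, and return $\hat\pi$.

**Algorithm 2: getTerminalNodes$(S)$**

1. For each $i\in S$, draw fresh sets $A_j$, query the black-box and compute (3).
2. Accept $i$ if $|\boldsymbol\beta_i(B)|\le\tau$ for all $B\in\rho_i$ with $|B|=2$.
3. Return the accepted nodes, each with $\hat\pi(i)=\{j:|\boldsymbol\beta_i(\{j\})|>\tau\}$.

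To describe a correct run, put $S_0=V$ and obtain $S_{r+1}$ from $S_r$ by deleting the nodes terminal in $S_r$. Let $R$ be the first index with $|S_R|\le2$. The sets $S_0,\dots,S_R$ depend only on $G$, are ancestral, and strictly decrease.

## 4 Analysis in Finite Sample Regime

The analysis rests on two lemmas. The first concerns one fixed vector.

**Lemma 2.** *For every $v\in\mathbb R^d$,*

$$\Pr\Big[\tfrac1m\|\mathcal Mv\|_2^2<\tfrac12\|v\|_2^2\Big]\le e^{-m/648}.$$

The second is deterministic, and passes from finitely many vectors to all vectors. Let $\mathcal Z_L$ be the set of sums of $L$ signed coordinate vectors $\pm e_B\in\mathbb R^d$, with repetition allowed. Then $|\mathcal Z_L|\le(2d)^L$.

**Lemma 3.** *Let $L\ge2$, and let $H$ be a symmetric $d\times d$ matrix whose diagonal entries all equal $\frac12$. If $z^\top Hz\ge0$ for all $z\in\mathcal Z_L$, then for all $h\in\mathbb R^d$,*

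$$h^\top Hh\ge-\frac{\|h\|_1^2}{2(L-1)}.$$

We can now state the main result.

**Theorem 1.** *Let Assumptions 1–3 hold and let $0<\delta<1$. Fix $S$ and $i$ as in Section 3.1, and suppose*

$$m\ge648\Big(12s\log(2d)+\log\frac1\delta\Big).\tag{4}$$

*With probability at least $1-\delta/|S|^3$, statements (a)–(c) hold for all $\mathbf y,\epsilon$ satisfying (2) and every minimizer in (3).*

*(a) $\|\boldsymbol\beta_i-\hat{\mathbf g}_i\|_2\le\tau=4\epsilon/\sqrt m$.*

*(b) Suppose that*

$$\text{every nonzero entry of }\hat{\mathbf g}_i\text{ exceeds }2\tau\text{ in absolute value}.\tag{5}$$

*Then setting to zero the entries of $\boldsymbol\beta_i$ of absolute value at most $\tau$ gives a vector with the same support and signs as $\hat{\mathbf g}_i$.*

*(c) Suppose that (5) holds and $S$ satisfies Assumption 4. Then Algorithm 2 accepts $i$ if and only if $i$ is terminal in $S$, and in that case $\hat\pi(i)=\pi_G(i)$.*

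*For the whole recursion, the following holds.*

*(d) Suppose that $S_0,\dots,S_{R-1}$ satisfy Assumption 4 and that (4) holds for every test $(S_r,i)$ with $r<R$ and $i\in S_r$. With probability at least $1-\delta$, whenever (2) and (5) hold in these tests, Algorithm 1 returns $G$ with the edge inside $S_R$ omitted, if there is one. Otherwise it returns exactly $G$.*

**Relation to the Original Statement.** Theorem 3 of Barik and Honorio assumes

$$m\ge\max\Big(C_1s\log^4d,\ C_2s\log\frac1\delta\Big)$$

and gives the error bound $C_3\epsilon/\sqrt m$, for some universal constants. For $d\ge2$ we have $\log(2d)\le2\log d\le7\log^4d$. Since $s\ge1$ and a maximum is at least an average, their hypothesis implies (4) with $C_2=1296$ and $C_1=84C_2$. Parts (a)–(c) with $S=V$ therefore give their conclusions for a single node, with $C_3=4$.

Part (d) is their final claim, that recursive application makes Algorithm 1 correct. It spells out two conditions that this claim needs. One is the exception for the last two nodes, which they note in their Section 3.3. The other is that the hypotheses, including Assumption 4, hold in each network to which the theorem is applied. Appendix B shows that if either condition is dropped, no algorithm can be correct.

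**Number of Queries.** Since $s\le1+k+\binom k2$ and $d\le n^2$, one test takes $\mathcal O(k^2\log n+\log\frac1\delta)$ queries. As Barik and Honorio observe, a rejected node need only be tested again after one of its children is removed. Each node is then tested at most $k+1$ times, for a total of $\mathcal O(nk^3\log n+nk\log\frac1\delta)$ queries. Their bound is $\mathcal O(nk^3\max(\log^4n,\log\frac1\delta))$.

**Concluding Remarks.** The error bound uses only that the entries of $\mathcal M$ are signs and that its rows are independent and isotropic with bounded fourth moments. For coefficients of degree at most $\ell$, the same proof gives (a) and (b) with $8\cdot9^\ell$ in place of $648$. It does not give a two-sided isometry, or the theorem of Stobbe and Krause for arbitrary frequencies, and neither is needed here. As in the original theorem, $\epsilon$ must absorb the part of $f_i$ of degree three and higher, so (5) restricts the network as well as the sample size.

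# Appendix

## A Detailed Proofs of Theorem and Lemmas

### A.1 Proof of Lemma 1

Since $i$ is terminal in $S$, its own table is the only factor of (1) containing $x_i$. Hence

$$f_i(A)=Q_i(0)+\sum_{j\in\pi_G(i)}Q_{ij}(0,x_j^A).$$

Any function of the bit $x_j^A$ is affine in $\psi_{\{j\}}(A)=1-2x_j^A$. So $f_i=c+\sum_{j\in\pi_G(i)}c_j\psi_{\{j\}}$ for some constants, and this is its Fourier expansion.

If $c_j=0$ for a parent $j$, then $f_i$ does not depend on $x_j$. The adjacent nodes $i$ and $j$ are then independent given $X_{S\setminus\{i,j\}}$, contrary to Assumption 2. ∎

### A.2 Proof of Lemma 2

We first prove Bonami's inequality: every $p=\sum_{B\subseteq U}v_B\psi_B$ satisfies

$$\sqrt{\mathbb E p^4}\le\sum_B3^{|B|}v_B^2.\tag{6}$$

We use induction on $|U|$. For $U=\emptyset$ there is equality. Otherwise pick $l\in U$ and write $p=a+\psi_{\{l\}}b$, where $a=\sum_{B\not\ni l}v_B\psi_B$ and $b=\sum_{B\ni l}v_B\psi_{B\setminus\{l\}}$. The uniform sign $\psi_{\{l\}}$ is independent of $(a,b)$. By Cauchy–Schwarz,

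$$\mathbb Ep^4=\mathbb Ea^4+6\,\mathbb Ea^2b^2+\mathbb Eb^4\le\Big(\sqrt{\mathbb Ea^4}+3\sqrt{\mathbb Eb^4}\Big)^2.$$

The induction hypothesis for $a$ and $b$ gives (6).

The lemma is trivial for $v=0$, so by scaling let $\|v\|_2=1$. Put $p=\sum_{B\in\rho_i}v_B\psi_B$, so that $(\mathcal Mv)_j=p(A_j)$. Then $\mathbb Ep^2=1$ by orthonormality, and $\mathbb Ep^4\le81$ by (6). Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$, every $\lambda>0$ satisfies

$$\mathbb Ee^{-\lambda p^2}\le1-\lambda+\tfrac{81}2\lambda^2\le e^{-\lambda+81\lambda^2/2}.$$

By Markov's inequality and independence,

$$\Pr\Big[\sum_{j=1}^mp(A_j)^2<\frac m2\Big]\le e^{\lambda m/2}\big(\mathbb Ee^{-\lambda p^2}\big)^m\le e^{-m(\lambda-81\lambda^2)/2}.$$

Taking $\lambda=1/162$ gives $e^{-m/648}$. ∎

### A.3 Proof of Lemma 3

The claim is trivial for $h=0$, so by scaling let $\|h\|_1=1$. Let $Y_1,\dots,Y_L$ be independent, each equal to $\operatorname{sign}(h_B)e_B$ with probability $|h_B|$. Then $\mathbb EY_a=h$ and $Y_a^\top HY_a=\frac12$. The sum $Z=Y_1+\dots+Y_L$ always lies in $\mathcal Z_L$. Separating the $L$ diagonal terms from the $L(L-1)$ cross terms gives

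$$0\le\mathbb E\,Z^\top HZ=\frac L2+L(L-1)\,h^\top Hh.\qquad∎$$

### A.4 Proof of Theorem 1

Let $H=\frac1m\mathcal M^\top\mathcal M-\frac12I$ and $L=8s+1$. The entries of $\mathcal M$ are $\pm1$, so the diagonal entries of $H$ equal $\frac12$.

Let $\mathcal E$ be the event that $z^\top Hz\ge0$ for all $z\in\mathcal Z_L$. By Lemma 2, a union bound and (4),

$$\Pr[\mathcal E^c]\le(2d)^{8s+1}e^{-m/648}\le\delta\,(2d)^{1-4s}\le\frac{\delta}{|S|^3}.$$

The last step uses $s\ge1$ and $d\ge|S|$. The event $\mathcal E$ does not involve $\mathbf y$ or $\epsilon$. We prove (a)–(c) on this event.

**Part (a).** Put $h=\boldsymbol\beta_i-\hat{\mathbf g}_i$, and let $J$ be the support of $\hat{\mathbf g}_i$. Both $\boldsymbol\beta_i$ and $\hat{\mathbf g}_i$ are feasible in (3), so $\|\mathcal Mh\|_2\le2\epsilon$. By minimality,

$$\|\hat{\mathbf g}_i\|_1\ge\|\hat{\mathbf g}_i+h\|_1\ge\|\hat{\mathbf g}_i\|_1-\|h_J\|_1+\|h_{J^c}\|_1.$$

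Hence $\|h\|_1\le2\|h_J\|_1\le2\sqrt s\,\|h\|_2$. Lemma 3 now gives

$$\frac{4\epsilon^2}m\ge\frac{\|\mathcal Mh\|_2^2}m=\frac{\|h\|_2^2}2+h^\top Hh\ge\frac{\|h\|_2^2}2-\frac{\|h\|_1^2}{16s}\ge\frac{\|h\|_2^2}4.$$

Therefore $\|h\|_2\le4\epsilon/\sqrt m$.

**Part (b).** By (a), each entry of $\boldsymbol\beta_i$ is within $\tau$ of the corresponding entry of $\hat{\mathbf g}_i$. A zero entry thus has an estimate of absolute value at most $\tau$. By (5), a nonzero entry has an estimate of the same sign and of absolute value greater than $\tau$.

**Part (c).** By (b), node $i$ is accepted exactly when $\hat f_i(B)=0$ for all $B$ with $|B|=2$. This holds for terminal nodes by Lemma 1, and fails for all other nodes by Assumption 4. For a terminal node, (b) and Lemma 1 give $\hat\pi(i)=\{j:\hat f_i(\{j\})\ne0\}=\pi_G(i)$.

**Part (d).** The sets $S_r$ are not random, so we may draw the query sets for all tests $(S_r,i)$ in advance. The sizes $|S_r|$ for $r<R$ are distinct and at least 3. The probability that $\mathcal E$ fails for some test is therefore at most

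$$\sum_{r<R}|S_r|\cdot\frac\delta{|S_r|^3}\le\delta\sum_{t\ge3}\frac1{t^2}<\delta.$$

Suppose it fails for none. By (c), a round that starts with $S_r$ removes exactly the nodes terminal in $S_r$, records their true parents, and ends with $S_{r+1}$. By induction, the algorithm reaches $S_R$ with the correct parent set for every node outside $S_R$.

Since $S_R$ is ancestral, every edge not yet recorded has both ends in $S_R$. There is at most one such edge. ∎

## B The Conditions in the Recursive Statement

This appendix is not used in the proof. It shows that the two conditions made explicit in part (d) cannot be removed.

**The last two nodes.** Take the graph with edges $1\to2$, $1\to3$ and $2\to3$. Let $X_1$ be uniform, let $\mathcal P(X_2=x_1\mid X_1=x_1)=\frac23$, and let $\mathcal P(X_3=1\mid x_1,x_2)=(1+x_1+x_2)/5$. All three tables have rank at most 2. The joint probabilities, multiplied by 30, are:

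| $(x_1,x_2)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $x_3=0$ | 8 | 3 | 3 | 4 |
| $x_3=1$ | 2 | 2 | 2 | 6 |

This distribution is positive and symmetric in $X_1$ and $X_2$. Up to scaling, the tables of $(X_1,X_2)$, of $(X_1,X_3)$, of $(X_1,X_2)$ given $X_3=0$, and of $(X_1,X_3)$ given $X_2=0$ are

$$\begin{pmatrix}10&5\\5&10\end{pmatrix},\quad\begin{pmatrix}11&4\\7&8\end{pmatrix},\quad\begin{pmatrix}8&3\\3&4\end{pmatrix},\quad\begin{pmatrix}8&2\\3&2\end{pmatrix}.$$

All four are nonsingular. By symmetry, no two variables are independent, either marginally or given the third, so Assumption 2 holds. Assumption 4 holds on $V$ because

$$\hat f_1(\{2,3\})=\hat f_2(\{1,3\})=\frac14\Big(\frac8{11}-\frac37-\frac12+\frac14\Big)=\frac{15}{1232}\ne0.$$

Each $f_i$ depends on two variables. With exact probabilities, (2) and (5) therefore hold with $\epsilon=0$.

By symmetry, the same distribution satisfies all these hypotheses for the graph in which $1\to2$ is reversed. The two networks have identical black-boxes, so no algorithm recovers each of them with probability greater than $\frac12$.

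**Assumption 4 in later rounds.** Take two independent copies of this network. Assumptions 1–3 hold, Assumption 4 holds on $V$, and (2) and (5) hold with $\epsilon=0$. Here $R=2$, and $S_2$ consists of the two roots, so it contains no edge.

Reversing $1\to2$ in either copy preserves the distribution and all these properties. The graph is therefore again not identifiable. The hypothesis of part (d) that fails is Assumption 4 on $S_1$, where each $f_i$ depends on only one variable.

## References

Amrollahi, A., Zandieh, A., Kapralov, M., and Krause, A. (2019). Efficiently Learning Fourier Sparse Set Functions. *Advances in Neural Information Processing Systems* 32.

Barik, A. and Honorio, J. (2019). Learning Bayesian Networks with Low Rank Conditional Probability Tables. *Advances in Neural Information Processing Systems* 32. arXiv:1905.12552.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20(2):335–402.

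Burstein, W., Iosevich, A., and Krause, B. (2026). Fourier Ratio and Restricted Isometry via Entropic Descent. arXiv:2609.22568.

Candès, E., Romberg, J., and Tao, T. (2006). Stable Signal Recovery from Incomplete and Inaccurate Measurements. *Communications on Pure and Applied Mathematics*, 59(8):1207–1223.

Carl, B. (1985). Inequalities of Bernstein–Jackson-Type and the Degree of Compactness of Operators in Banach Spaces. *Annales de l'Institut Fourier*, 35(3):79–118.

Haviv, I. and Regev, O. (2016). The Restricted Isometry Property of Subsampled Fourier Matrices. *ACM-SIAM Symposium on Discrete Algorithms*.

Lecué, G. and Mendelson, S. (2017). Sparse Recovery under Weak Moment Assumptions. *Journal of the European Mathematical Society*, 19(3):881–904. Numbering as in arXiv:1401.2188.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Oliveira, R. I. (2013). The Lower Tail of Random Quadratic Forms, with Applications to Ordinary Least Squares and Restricted Eigenvalue Properties. arXiv:1312.2903.

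Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Rauhut, H. (2010). Compressive Sensing and Structured Random Matrices. *Theoretical Foundations and Numerical Methods for Sparse Recovery*, 9:1–92.

Stobbe, P. and Krause, A. (2012). Learning Fourier Sparse Set Functions. *Artificial Intelligence and Statistics*, pages 1125–1133.

van de Geer, S. and Muro, A. (2014). On Higher Order Isotropy Conditions and Lower Bounds for Sparse Quadratic Forms. arXiv:1405.5995.

Weinberger, T. (2026). Subspace Uncertainty and Sharp Sampling Thresholds on the Boolean Cube. arXiv:2610.12358.
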